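# On the Number of Separator Evaluations in Nonconvex Optimization with and without Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relief indicator method minimizes a continuous function over a compact set in $R^n$ by means of a separator, that is, a lower estimate of the distance to a level set. Tuy extended the method to problems with an additional convex constraint. We bound the number of separator evaluations needed for accuracy $\varepsilon$, for $n\ge2$ and normalized data, when the separator is at least $\kappa$ times the true distance. With no convex constraint and $\kappa=1$, the best deterministic method takes $n\log_2(1/\varepsilon)+O(n\log n)$ evaluations. With no convex constraint and fixed small $\varepsilon$, polynomially many evaluations in $n$ suffice if and only if $1-\kappa=O(n^{-1}\log n)$. If the convex constraint defines a fixed full-dimensional polytope, the optimal number for small $\varepsilon$, deterministic or randomized, has order

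$$\kappa^{-n}\big[(1-\kappa)^{(n-1)/2}\varepsilon^{1-n}+\psi_n(\varepsilon)\big],$$

where $\psi_2=\varepsilon^{-1/2}$, $\psi_3=\varepsilon^{-1}\ln(1/\varepsilon)$ and $\psi_n=\varepsilon^{2-n}$ for $n\ge4$. No convex body requires a higher order. On such a polytope the relief indicator method needs at least order $\varepsilon^{1-n}$ evaluations in the worst case, even with exact distances.

**Key words.** Global optimization, separated nonconvex variables, relief indicator method, separator, lower bounds, harmonic measure, covering by balls.

## Introduction

When the nonconvex part of a problem is isolated and treated by a subroutine of its own, the main cost is often the number of calls to that subroutine. In Part II of [13], Tuy reduces continuous problems with separated nonconvex variables to the form

$$\min\{f(x): x\in S,\ G(x,y)\le 0\}, \tag{Q}$$

where $S\subset R^n$ is compact, $f$ is continuous and $G$ is convex. The convex constraint is handled by cuts. The remaining problem

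$$\min\{f(x):x\in S\} \tag{R}$$

is handled, as in Thach–Tuy [12], through a *separator* $r(\alpha,u)$. This is a lower estimate of the distance $d(u,S_\alpha)$ from $u$ to the level set $S_\alpha=\{x\in S:f(x)\le\alpha\}$. No rate of convergence is given in [13]. It is observed there that the ideal separator, the distance itself, is as hard to compute as the problem is to solve.

We ask how far this approach can be improved, both by better separators and by better use of them.

DEFINITION. A *separator of quality* $\kappa\in(0,1]$ is a lower semicontinuous function $r(\alpha,u)$, nonincreasing in $\alpha$, such that

$$\kappa\, d(u,S_\alpha)\le r(\alpha,u)\le d(u,S_\alpha).$$

Its value is $+\infty$ when $S_\alpha$ is empty. It is *exact* if $\kappa=1$.

For example, suppose $S_\alpha=\{g\le0\}$, where $g$ is $L$-Lipschitz and satisfies the error bound $\max(g,0)\ge\sigma d(\cdot,S_\alpha)$. Then $\max(g,0)/L$ has quality $\sigma/L$ at that level.

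Throughout, $n\ge2$ and $0<\varepsilon<1/4$. We write $B(u,t)$ for the closed Euclidean ball and put $B=B(0,1)$. Let $K$ be the set of $x$ with $G(x,y)\le0$ for some $y$, so that $K=R^n$ for (R). We assume that $0\le f\le1$ on $S$ and that $B$ contains an optimal $x$. The optimal value is denoted by $f^*$. An *$\varepsilon$-solution* is a pair $(\alpha,x)$ with

$$x\in K,\qquad \alpha\le f^*+\varepsilon,\qquad d(x,S_\alpha)\le\varepsilon .$$

A method knows $K$, $\kappa$ and $\varepsilon$, and learns about $f$ and $S$ only by evaluating $r$. It must find an $\varepsilon$-solution for every instance and every separator of quality $\kappa$, with probability at least $2/3$ if it is randomized. We count evaluations in the worst case. All other work is free and is done in exact arithmetic.

Part I deals with (R). Here the dependence on $\varepsilon$ is logarithmic. For exact separators we find the sharp coefficient of the logarithm. For inexact ones we find the sharp exponential rate $\kappa^{-n}$ in the dimension. The deterministic lower bounds use a resisting oracle in the sense of Nemirovsky–Yudin [8]. The difficulty is that every answer promises a nearby point of $S_\alpha$, and all these promises must survive the later answers. We keep track of them with a measure on curves arriving from infinity.

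Part II deals with (Q), where the cost becomes a power of $1/\varepsilon$ although $K$ is completely known. For polytopes we determine its order uniformly in $\kappa$. We also show that evaluating the separator only at points not yet excluded, as in [13], is not optimal for exact separators. The upper bound uses an estimate of McMullen [6] and Schütt–Werner [11] on balls rolling inside a convex body, together with patches of square-root size, as in Dudley [2].

We know of no earlier complexity bounds for separators of given quality. The closest work concerns other kinds of information. For values of a Lipschitz function the worst-case order is $\varepsilon^{-n}$ (see [8]), and instance-dependent bounds are given in [1]. The accumulation of branch and bound cells near a constrained minimizer is studied in [4]. Distance probes of a convex polygon are considered in [9], and queries that return a nearest or nearly nearest point in [3].

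## I. The Problem without Convex Constraints

### I.1. A RESISTING ORACLE

We use two measures $\nu$ on oriented curves, each with an exponent $\beta$.

*Lines* ($\beta=n-1$, used for $\kappa=1$). Here $\nu$ is the motion-invariant measure on oriented straight lines, normalized so that the lines meeting $B$ have measure 1.

*Brownian paths* ($\beta=n-2$, used for $n\ge3$ and any $\kappa$). Start a Brownian motion uniformly on the sphere $\|z\|=\Lambda$, and let $\nu$ be $\Lambda^{n-2}$ times its law. We always take $\Lambda$ so large that all balls under discussion lie strictly inside this sphere. Recall that the motion tends to infinity, and that from a point $z\notin B(u,t)$ it hits $B(u,t)$ with probability $(t/\|z-u\|)^{n-2}$ (see [7, Chapter 3]). A motion started uniformly on a larger sphere, of radius $\Lambda'$, therefore reaches the sphere of radius $\Lambda$ with probability $(\Lambda/\Lambda')^{n-2}$, and does so at a uniform point. By the strong Markov property, the measures of the events below do not depend on $\Lambda$.

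Let $U$ be a finite union of open balls. For a curve $\gamma$, let $\gamma_U$ be its trace up to and including the time $\inf\{s:\gamma(s)\in U\}$, or its whole trace if it misses $U$. This is a closed set disjoint from $U$.

LEMMA 1. *In both cases, for all $u$, $U$ and $t>0$,*

$$\nu\{\gamma \text{ meets } B(u,t)\}=t^\beta, \tag{1}$$

$$\nu\{d(u,\gamma_U)\le\kappa t\}\le\kappa^\beta\,\nu\{d(u,\gamma_U)\le t\}. \tag{2}$$

*Proof.* For lines, (1) follows by scaling, and (2) is trivial because $\kappa=1$.

For Brownian paths, (1) holds because the mean of $\|z-u\|^{2-n}$ over $\|z\|=\Lambda$ is $\Lambda^{2-n}$. The event on the right of (2) says that the path reaches $B(u,t)$ without having entered $U$. This is decided at the time of arrival, when the path is at distance exactly $t$ from $u$. By the strong Markov property, it then goes on to hit $B(u,\kappa t)$ with conditional probability $\kappa^{n-2}$. □

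LEMMA 2. *Let $(\beta,\kappa)$ be as in either case above. Suppose that a deterministic procedure chooses at most $T$ points $u_k$, receives a number $r_k$ after each, and returns a point $x$. If*

$$(1+\kappa^\beta)^T<\varepsilon^{-\beta},$$

*then the answers can be chosen so that some finite set $A$ meeting $B$ satisfies*

$$\kappa\, d(u_k,A)\le r_k\le d(u_k,A)\ \text{ for all } k,\qquad d(x,A)>\varepsilon .$$

*Proof.* A repeated point receives its old answer, so we may assume that there are exactly $T$ distinct points. Put $\theta_k=(1+\kappa^\beta)^{-k}$ and $U_0=\emptyset$. Given $u_k$, consider the nondecreasing, right-continuous function

$$c(t)=\nu\{d(u_k,\gamma_{U_{k-1}})\le t\}.$$

Let $t_k=\inf\{t:c(t)\ge\theta_k\}$ and answer $r_k=\kappa t_k$. Obtain $U_k$ by adding to $U_{k-1}$ the open ball with centre $u_k$ and radius $r_k$. By (1),

$$t^\beta-\sum_{j<k}r_j^\beta\le c(t)\le t^\beta,$$

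so $0<t_k<\infty$. Define

$$W_k=\{d(u_k,\gamma_{U_{k-1}})\le t_k\},\qquad V_k=\{d(u_k,\gamma_{U_{k-1}})<r_k\},$$

and let $W_0$ consist of the curves meeting $B$. Then $\nu(W_k)\ge\theta_k$ for $0\le k\le T$. Letting $t\uparrow t_k$ in (2) gives

$$\nu(V_k)\le\kappa^\beta\theta_k=\theta_{k-1}-\theta_k .$$

Hence, for every $k$,

$$\nu\Big(W_k\setminus\bigcup_{j>k}V_j\Big)\ge\theta_T>\varepsilon^\beta .$$

By (1), this set contains a curve $\gamma$ that misses $B(x,\varepsilon)$. Let $a_k$ be its first point in $B(u_k,t_k)$, or in $B$ if $k=0$.

Since $r_k\le t_k$ for $k\ge1$, we have $a_k\in\gamma_{U_k}$. For $j>k$, the condition $\gamma\notin V_j$ gives $\gamma_{U_j}=\gamma_{U_{j-1}}$. Thus $a_k\in\gamma_{U_T}$, and so $a_k\notin U_T$.

The set $A=\{a_0,\dots,a_T\}$ therefore meets $B$, misses $B(x,\varepsilon)$, and satisfies $r_k\le d(u_k,A)\le t_k=r_k/\kappa$. □

### I.2. A HALVING METHOD FOR EXACT SEPARATORS

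For $\kappa=1$ the resisting oracle loses a factor 2 of measure with each answer. This loss cannot be avoided. Two evaluations at very close points give a hyperplane with nearly nearest points on both of its sides, up to a small error, and the method may keep whichever side it prefers.

ALGORITHM A

*Initialization.* By bisection on $[0,1]$, testing whether $r(\alpha,0)$ is finite, find $\alpha\in[f^*,f^*+\varepsilon]$. Write $A=S_\alpha$ and $d(u)=d(u,A)$, and evaluate $R=d(0)\le1$. If $R\le\varepsilon$, return $(\alpha,0)$. Otherwise set

$$\omega=\varepsilon^2/(100n),\qquad u=0,\qquad\delta=\omega,\qquad I_1=\dots=I_n=[-2R,2R].$$

*Halving of coordinate $i$.* Put $s=\delta/16$ and $v=u+se_i$, where $e_i$ is the $i$th unit vector. Evaluate $d(v)$ and compute

$$c=u_i+\frac{d(u)^2+s^2-d(v)^2}{2s}.$$

If $c$ is at most the midpoint of $I_i$, replace $I_i$ by $I_i\cap(-\infty,c+\omega]$. Otherwise replace $I_i$ by $I_i\cap[c-\omega,\infty)$ and $u$ by $v$. In both cases replace $\delta$ by $2s\omega$.

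(1) Halve every coordinate $\lceil\log_2(16\sqrt n)\rceil$ times. Choose $j$ with $d(0,I_j)\ge R/(2\sqrt n)$.

(2) Halve every coordinate $i\ne j$ a further $\lceil\log_2(80n/\varepsilon)\rceil$ times.

(3) Return $\alpha$ and any $x\in I_1\times\dots\times I_n$ with $R^2\le\|x\|^2\le R^2+\omega$.

LEMMA 3. *With an exact separator, Algorithm A is well defined and returns an $\varepsilon$-solution of* (R).

*Proof.* For $a\in A$ put $E_u(a)=\|u-a\|^2-d(u)^2\ge0$. Let $A(u,\delta)$ be the nonempty set $\{a\in A:E_u(a)\le\delta\}$. We claim that this set can only shrink during the algorithm, and that it stays in $I_1\times\dots\times I_n$. Initially its points satisfy $R^2\le\|a\|^2\le R^2+\omega\le4R^2$.

Consider a halving, and put $\delta'=2s\omega$. By the definition of $c$,

$$E_v(a)=E_u(a)+2s(c-a_i). \tag{3}$$

Hence $a_i\le c+\omega$ on $A(u,\delta')$, and $a_i\ge c-\omega$ on $A(v,\delta')$. Clearly $A(u,\delta')\subset A(u,\delta)$.

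Now let $a\in A(v,\delta')$, and let $a^*$ be a point of $A$ nearest to $u$. The steps $s$ sum to less than 1, so $\|u\|,\|v\|\le1$. It follows that $\|a\|\le4$ and $\|a^*\|\le3$. Applying (3) to $a$ and to $a^*$ gives

$$E_u(a)=E_v(a)-E_v(a^*)+2s(a_i-a_i^*)\le\delta'+14s\le\delta .$$

This proves the claim.

After $k$ halvings of coordinate $i$, the length of $I_i$ is at most $4R2^{-k}+2\omega$. After Step 1 all lengths are therefore at most $R/(2\sqrt n)$. Any $a\in A(u,\delta)$ has a coordinate of modulus at least $R/\sqrt n$, so $j$ exists. The claim also shows that a point $x$ as in Step 3 exists.

Finally, let $a$ belong to the last set $A(u,\delta)$, and let a bar denote omission of coordinate $j$. After Step 2 the intervals $I_i$ with $i\ne j$ have length at most $\varepsilon/(10n)$. Hence $\|\bar x-\bar a\|\le\varepsilon/(10\sqrt n)$. Moreover,

$$|x_j^2-a_j^2|\le\omega+4R\|\bar x-\bar a\|,\qquad |x_j+a_j|\ge R/\sqrt n .$$

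Since $R>\varepsilon$, we get $|x_j-a_j|\le0.41\varepsilon$, and so $\|x-a\|\le\varepsilon$. □

### I.3. THE NUMBER OF EVALUATIONS

THEOREM 1. *Let $N$ be the least number of evaluations with which a deterministic method solves* (R) *for exact separators. Then*

$$n\log_2(1/\varepsilon)-2\ \le\ N\ \le\ n\log_2(1/\varepsilon)+O(n\log n).$$

*Proof.* Algorithm A spends $\lceil\log_2(1/\varepsilon)\rceil$ evaluations on $\alpha$ and $(n-1)\log_2(1/\varepsilon)+O(n\log n)$ on $x$.

For the lower bound we answer in two phases. Start with $[a,b]=[0,1]$. As long as $b-a>4\varepsilon$, treat a query $(\alpha,u)$ as follows.

- If $\alpha\le(a+b)/2$, answer $+\infty$ and replace $a$ by $\max(a,\alpha)$.
- Otherwise answer $0$ and replace $b$ by $\min(b,\alpha)$.

When this phase ends, or the method stops, we have $b-a>2\varepsilon$. Put $\alpha^*=b-2\varepsilon$. In the second phase, answer $+\infty$ for $\alpha<\alpha^*$ and $0$ for $\alpha\ge b$. For $\alpha^*\le\alpha<b$, answer by the rule of Lemma 2 with lines.

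Suppose that fewer than $(n-1)\log_2(1/\varepsilon)$ queries are of this last kind. Take $A$ from Lemma 2. Let $S$ consist of $A$ and the points at which $0$ was answered. Put $f=\alpha^*$ on $A$ and $f=b$ on $S\setminus A$. This instance is admissible, and all answers were exact distances. Any $\varepsilon$-solution has $\alpha^*\le\alpha<b$ and hence $d(x,A)\le\varepsilon$. So the method fails.

A correct method must therefore complete the first phase, which takes at least $\log_2(1/(4\varepsilon))$ queries, and then make at least $(n-1)\log_2(1/\varepsilon)$ more. □

THEOREM 2. *Let $n\ge3$, and consider* (R) *with separators of quality $\kappa$.*

(i) *There is a deterministic method using at most $Cn^{7/2}\kappa^{-n}\ln(1/\varepsilon)$ evaluations, where $C$ is an absolute constant.*

(ii) *Every deterministic method needs at least*

$$\frac{(n-2)\ln(1/\varepsilon)}{\ln(1+\kappa^{n-2})}\ \ge\ (n-2)\,\kappa^{2-n}\ln(1/\varepsilon)$$

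*evaluations.*

(iii) *If $\varepsilon\le\kappa<1$, every randomized method needs at least $\kappa^{-n}/(2+2n\ln(1/\kappa))-2$ evaluations.*

*Proof.* (i) Find $\alpha$ by bisection as in Algorithm A. By a theorem of Rogers [10], for $0<\lambda<1$ the ball $B$ can be covered by $O(n^{5/2}\lambda^{-n})$ balls of radius $\lambda$, with an absolute constant.

Suppose we know that $d(u,S_\alpha)\le R$, as we do initially with $u=0$ and $R=1$. Cover $B(u,R)$ by $O(n^{5/2}\kappa^{-n})$ balls of radius $\kappa(1-1/n)R$, and evaluate $r$ at their centres. At some centre $v$ the value is at most this radius, and then $d(v,S_\alpha)\le(1-1/n)R$. It suffices to repeat this $\lceil n\ln(1/\varepsilon)\rceil$ times.

(ii) Answer $+\infty$ for $\alpha<0$, and use Lemma 2 with Brownian paths for $\alpha\ge0$. Take $S=A$ and $f=0$. For $\alpha\ge0$ put $r(\alpha,u_k)=r_k$, and $r(\alpha,u)=d(u,A)$ at all other points. This is a separator of quality $\kappa$ on which a method with fewer evaluations fails.

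(iii) Suppose that the method makes at most $T$ evaluations. Run it with the answer $\kappa$ for all $\alpha\ge0$ and $+\infty$ for $\alpha<0$. Choose $\Lambda>1$ so that, with probability at least $5/6$, its query points and output lie in $B(0,\Lambda-1)$.

Let $S$ be an independent Poisson process in $B(0,\Lambda)$ with a mean of $m=n\ln(1/\kappa)$ points per unit ball, and let $f=0$. For $\alpha\ge0$ use the separator $\min\{d,\max(\kappa,\kappa d)\}$, where $d=d(u,S)$. It equals $\kappa$ whenever $\kappa<d\le1$.

At a given point of $B(0,\Lambda-1)$, the condition $\kappa<d\le1$ fails with probability at most $m\kappa^n+e^{-m}=(m+1)\kappa^n$. If it holds at the origin, at the query points and at the output, then the instance is admissible, the true run is the one above, and the method fails. Hence

$$5/6-(T+2)(m+1)\kappa^n\le1/3,$$

which is the assertion. □

REMARKS. (i) Fix $\varepsilon$ and let $\kappa$ depend on $n$. By Theorem 2, polynomially many evaluations in $n$ suffice, with or without randomization, exactly when $1-\kappa=O(n^{-1}\log n)$. For $\kappa<1/2$, apply the lower bounds with quality $1/2$.

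(ii) Theorem 1 does not extend to randomized methods, because of the finite-difference device of Lee–Sidford–Vempala [5]. With $A=S_\alpha$, the function

$$h(u)=\|u\|^2-d(u,A)^2=\max_{a\in A}\,(2\langle u,a\rangle-\|a\|^2)$$

is convex, and $\frac12\nabla h(u)\in A$ almost everywhere. Let $u$ be uniform in $[0,1]^n$. The forward difference quotient with step $s\le1$ lies between $\partial_ih(u)$ and $\partial_ih(u+se_i)$. The expected gap between these is at most $2s\sup_{[0,2]^n}|\partial_ih|$, and the supremum is bounded in terms of $n$. Taking $s$ small, we see that $\lceil\log_2(1/\varepsilon)\rceil+n+1$ evaluations suffice.

## II. The Problem with a Convex Constraint

We now assume that $K$ is a convex body with $B(0,2\rho)\subset K\subset B$ for some $\rho>0$. In this part, the positive constants $c$ and $C$ and those implied by $O(\cdot)$ depend only on $n$ and $K$. Put

$$\Phi(\varepsilon)=(1-\kappa)^{(n-1)/2}\varepsilon^{1-n}+\psi_n(\varepsilon),\qquad
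\psi_n(\varepsilon)=\begin{cases}\varepsilon^{-1/2},&n=2,\\ \varepsilon^{-1}\ln(1/\varepsilon),&n=3,\\ \varepsilon^{2-n},&n\ge4.\end{cases}$$

Note that $c\,\varepsilon^{(1-n)/2}\le\psi_n(\varepsilon)\le C\varepsilon^{1-n}$.

### II.1. REDUCTION TO COVERING BY BALLS

Let $\zeta=\min\{1,(1-\kappa)/\kappa\}$, so that $\zeta\le2(1-\kappa)$. We *test* a ball $B(u,s)$ at level $\alpha$ as follows.

- If $\kappa\ge1/2$, the test is positive when $r(\alpha,u)\le s$.
- If $\kappa<1/2$, fix a $\kappa s$-net of the ball with at most $(3/\kappa)^n$ points. The test is positive when $r(\alpha,v)\le\kappa s$ at some point $v$ of the net.

A test costs $O(\kappa^{-n})$ evaluations, and

$$d(u,S_\alpha)\le s\ \Longrightarrow\ \text{the test is positive}\ \Longrightarrow\ d(u,S_\alpha)\le(1+\zeta)s. \tag{4}$$

A test that is negative at one level is negative at all lower levels.

We thus need to cover $K$ by few balls which protrude little from $K$, even after a slight enlargement.

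LEMMA 4. *Let $L$ be a convex body with $B(0,\rho)\subset L\subset B$, and let $0<\delta\le\rho/2$. The points within distance $\delta$ of $\partial L$ can be covered by $O(\Phi(\delta))$ balls $B(u,s)$ such that $s\le1$ and*

$$B(u,(1+2\zeta)s)\subset L+12\delta B .$$

*Proof.* For $t\le\rho/2$, let $L_t=\{u:B(u,t)\subset L\}$, and let $X_t$ be the set of points of $\partial L$ that lie in such a ball. We first recall the estimate of [6], [11]. The nearest point map onto $L_t$ is 1-Lipschitz and sends $X_t$ onto $\partial L_t$. Also $L_t\supset(1-t/\rho)L$. So the area of $X_t$ is at least $(1-t/\rho)^{n-1}$ times that of $\partial L$, and

$$\operatorname{area}(\partial L\setminus X_t)\le Ct. \tag{5}$$

Use the scales $t=\delta,2\delta,4\delta,\dots,t_0$, where $t_0$ is the largest such number with $t_0\le\rho/2$ and $\zeta t_0\le\delta$. Assign to $x\in\partial L$ the largest scale $t>\delta$ with $d(x,X_t)\le\sqrt{t\delta}$, or the scale $\delta$ if there is none. Among the points of scale $t$, choose a maximal set $Z_t$ with mutual distances greater than $\sqrt{t\delta}$.

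The patches $\partial L\cap B(z,\frac12\sqrt{t\delta})$, $z\in Z_t$, are disjoint. Each has area at least $c(t\delta)^{(n-1)/2}$, because radial projection of $\partial L$ onto the unit sphere is bi-Lipschitz with constants depending only on $\rho$. If $t<t_0$, the patches miss $X_{2t}$. By (5),

$$|Z_t|\le Ct\,(t\delta)^{(1-n)/2}\quad(t<t_0),\qquad |Z_{t_0}|\le C(t_0\delta)^{(1-n)/2}.$$

The first bounds sum to $O(\psi_n(\delta))$. Indeed, the largest scale dominates for $n=2$, all scales contribute equally for $n=3$, and the smallest dominates for $n\ge4$. The second bound is $O(\Phi(\delta))$, since $1/t_0\le\max\{4/\rho,\,2\zeta/\delta\}$.

To each $z\in Z_t$ we attach a ball of radius $s=t+3\delta\le 2\rho\le1$. If $t=\delta$, its centre is $u=z$. If $t>\delta$, choose $x\in X_t$ within $\sqrt{t\delta}$ of $z$, and choose $u$ with $x\in B(u,t)\subset L$. Then $x-u$ is an outer normal of $L$ at $x$. So every $x'\in\partial L$ within $\sqrt{t\delta}$ of $z$ satisfies

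$$\|x'-u\|^2\le t^2+\|x'-x\|^2\le t^2+4t\delta\le(t+2\delta)^2 .$$

In either case $B(u,s)$ contains the $\delta$-neighbourhood of $\partial L\cap B(z,\sqrt{t\delta})$. By the maximality of the sets $Z_t$, the balls cover the required set.

Finally, $B(u,t)\subset L+\delta B$ and $(1+2\zeta)s\le t+11\delta$. □

LEMMA 5. *The body $K$ can be covered by $O(\Phi(\varepsilon))$ balls $B(u,s)$ such that $s\le1$ and*

$$B(u,(1+2\zeta)s)\subset K+\tfrac12\varepsilon B. \tag{6}$$

*Proof.* Put $\bar\lambda=1+\varepsilon/2$ and $\lambda_0=1$, and define

$$\delta_j=\rho(\bar\lambda-\lambda_j)/6,\qquad\lambda_{j+1}=\lambda_j-\delta_j .$$

As long as $\lambda_j\ge1/2$, apply Lemma 4 to $\lambda_jK$ and $\delta_j$. The resulting balls cover $\lambda_jK\setminus\lambda_{j+1}K$. They satisfy (6), because

$$\lambda_jK+12\delta_jB\subset\bar\lambda K\subset K+\tfrac12\varepsilon B .$$

We have $\delta_j=(1+\rho/6)^j\rho\varepsilon/12$, and $\delta^{1/2}\Phi(\delta)$ is nonincreasing on $(0,1)$. Hence $\sum_j\Phi(\delta_j)=O(\Phi(\varepsilon))$.

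What remains lies in $\frac12K$. Cover it by $O(1)$ balls of radius $\rho/3$ centred in $\frac12K$. These satisfy (6) as well. □

### II.2. AN OPTIMAL METHOD

Once a ball has tested positive, we must locate a point of $S_\alpha$ without drifting away from $K$. The next lemma serves this purpose.

LEMMA 6. *If $0<\lambda\le s/2$, then $B(u,(1+\zeta)s)$ can be covered by $O((s/\lambda)^{(n-1)/2})$ balls of radius $s/2$ whose centres are within $b=s/2+\zeta s+\lambda$ of $u$.*

*Proof.* Since $b\le2s$, the ball $B(u,b)$ needs only $O(1)$ such balls. Add the centres $u+b\theta'$, where $\theta'$ runs through a $\sqrt{\lambda/(8s)}$-net of the unit sphere with $O((s/\lambda)^{(n-1)/2})$ points. For a unit vector $\theta$, a number $a\in[b,(1+\zeta)s]$ and the nearest $\theta'$,

$$\|a\theta-b\theta'\|^2=(a-b)^2+ab\|\theta-\theta'\|^2\le(s/2-\lambda)^2+s\lambda/2\le s^2/4 .\qquad\square$$

ALGORITHM B

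*Initialization.* Construct the balls of Lemma 5. Set $\alpha=1$ and mark a ball that tests positive at this level.

(1) First for $h=\sqrt\varepsilon$ and then for $h=\varepsilon$, go once through the balls. As long as the current ball tests positive at level $\alpha-h$, replace $\alpha$ by $\alpha-h$ and move the mark to this ball.

(2) Let $B(u_0,s_0)$ be the marked ball. For $j=0,1,\dots$, as long as $s_j>\varepsilon/8$, apply Lemma 6 to $u_j$, $s_j$ and $\lambda_j=2^{-j/2}\varepsilon/16$. Let $B(u_{j+1},s_{j+1})$ be one of the resulting balls that tests positive at level $\alpha$.

(3) Return $\alpha$ and the point of $K$ nearest to the last centre.

THEOREM 3. *For every convex body $K$ as above and every $\kappa\in(0,1]$, Algorithm B finds an $\varepsilon$-solution of* (Q) *with $O(\kappa^{-n}\Phi(\varepsilon))$ evaluations.*

*Proof.* By (4), a ball containing an optimal solution tests positive at all levels from $f^*$ upwards. In particular, the initialization succeeds.

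After a pass with step $h$, every ball is negative at level $\alpha-h$. Hence $\alpha<f^*+h$. The first pass lowers $\alpha$ at most $\varepsilon^{-1/2}$ times, since all tests are negative below level 0. The second pass lowers it by less than $\sqrt\varepsilon$ in total, so again at most $\varepsilon^{-1/2}$ times. Thus the initialization and Step 1 take $O(\Phi(\varepsilon))$ tests.

In Step 2, a positive ball always exists by (4) and Lemma 6. Since $s_j/\lambda_j\le16\cdot2^{-j/2}/\varepsilon$, this step takes $O(\varepsilon^{(1-n)/2})$ tests. The last centre $v$ satisfies

$$\|v-u_0\|\le\sum_j\big(s_j/2+\zeta s_j+\lambda_j\big)\le(1+2\zeta)s_0+\varepsilon/4 .$$

So $d(v,K)\le3\varepsilon/4$ by (6), while $d(v,S_\alpha)\le\varepsilon/4$ by (4). The returned point is therefore within $\varepsilon$ of $S_\alpha$. □

### II.3. LOWER BOUNDS

Call a method *exterior* if, after obtaining a finite value $r_i$ at a point $u_i$, it never evaluates the separator at a point $u$ with $\|u-u_i\|<r_i$.

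Algorithm 2 of [13], with any rule for stopping and choosing an output, is exterior. In its notation, the separator is evaluated at $x^k$ only if $\|x^k\|^2>t^k$. Each earlier evaluation $r_i$ imposes

$$t^k\ge L_i(x^k)=r_i^2+\|x^k\|^2-\|x^k-x^i\|^2 .$$

Together these give $\|x^k-x^i\|>r_i$.

THEOREM 4. *There are $c,\varepsilon_0>0$, depending only on $n$ and $K$, with the following property. Let $\varepsilon\le\varepsilon_0$, and suppose that a randomized method solves* (Q) *for separators of quality $\kappa$ with at most $T$ evaluations. Then:*

(i) *$T\ge c\,(1-\kappa)^n\varepsilon^{1-n}$.*

(ii) *If $K$ is a polytope, $T\ge c\,\kappa^{-n}\Phi(\varepsilon)$.*

(iii) *If $K$ is a polytope and the method is exterior, $T\ge c\,\varepsilon^{1-n}$, even for $\kappa=1$.*

*Proof.* Let $S^0=\{x\in B(0,3):d(x,K)\ge2\varepsilon\}$. For $w\in K$ consider the instance $S=S^0\cup\{w\}$, $f=0$, with the separator of quality $\kappa$ given for $\alpha\ge0$ by

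$$r(\alpha,u)=\min\{\kappa\, d(u,S^0),\ \|u-w\|\}.$$

An $\varepsilon$-solution must have $\|x-w\|\le\varepsilon$.

Fix the random choices of the method, and run it with the answers $\kappa\,d(u,S^0)$ for $\alpha\ge0$ and $+\infty$ for $\alpha<0$. For each query point $u$ with a finite answer, let $R=d(u,S^0)$, and let $D$ be the open ball with centre $u$ and radius $\kappa R$. If $w$ lies in none of the balls $D$, the true run coincides with this one.

If $D$ meets $K$, then

$$B(u,R)\subset K+2\varepsilon B, \tag{7}$$

because the interior of $B(u,R)$ is connected, meets $K$ and misses $S^0$.

We shall draw $w$ from probability measures $\mu$ on $K$ for which $\mu(B(x,\varepsilon))\le1/6$ for all $x\in K$, once $\varepsilon$ is small. Since the method succeeds with probability at least $2/3$, some outcome of its random choices gives

$$\mu\Big(\bigcup D\Big)\ge1/2. \tag{8}$$

It remains to bound $\mu(D)$ for suitable $\mu$.

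(i) We may assume $\kappa<1$. Let $\mu$ be uniform on the points of $K$ within $\varepsilon$ of $\partial K$. This set has volume at least $c\varepsilon$, so an $\varepsilon$-ball has measure $O(\varepsilon^{n-1})$. Each of its points is within $3\varepsilon$ of the complement of $K+2\varepsilon B$. If $D$ contains such a point, then (7) gives

$$(1-\kappa)R\le3\varepsilon. \tag{9}$$

Hence $\mu(D)\le CR^n/\varepsilon\le C(1-\kappa)^{-n}\varepsilon^{n-1}$, and (8) proves (i).

(ii) Choose a facet $F$ and an adjacent facet, with outer unit normals $p_1$ and $p_2$. Move the origin to a relative interior point of their common $(n-2)$-dimensional face $E$. A ball satisfying (7) has

$$\langle p_i,u\rangle+R\le2\varepsilon\qquad(i=1,2). \tag{10}$$

In particular, its section by any hyperplane $\langle p_1,x\rangle=-h$ with $0\le h\le\varepsilon$ has radius at most $\sqrt{6R\varepsilon}$.

*The first term of $\Phi$.* Let $\kappa<1$. Let $\mu$ be uniform on the prism of height $\varepsilon$ inside $K$ over a fixed $(n-1)$-dimensional ball in the relative interior of $F$. Again an $\varepsilon$-ball has measure $O(\varepsilon^{n-1})$. If $D$ meets the prism, then (9) holds, and so

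$$\mu(D)\le C(R\varepsilon)^{(n-1)/2}\le C(1-\kappa)^{(1-n)/2}\varepsilon^{n-1}.$$

If $\kappa<1/2$, then (9) gives $R\le6\varepsilon$, so we also have $\mu(D)\le C(\kappa R)^n/\varepsilon\le C\kappa^n\varepsilon^{n-1}$. For all $\kappa$, (8) now yields

$$T\ge c\,\kappa^{-n}(1-\kappa)^{(n-1)/2}\varepsilon^{1-n}. \tag{11}$$

*The second term of $\Phi$.* The facet $F$ contains an orthogonal product $E_0\times[0,\tau_0]$, where $E_0$ is a fixed $(n-2)$-dimensional ball in $E$ (a point if $n=2$). The last coordinate $\tau$ is the distance from the affine hull of $E$. On $E_0\times[\varepsilon,\tau_0]$ take the measure with density $(\tau\varepsilon)^{(1-n)/2}$. For small $\varepsilon$ its total mass is

$$c\,\varepsilon^{(1-n)/2}\int_\varepsilon^{\tau_0}\tau^{(1-n)/2}\,d\tau\ \ge\ c'\psi_n(\varepsilon).$$

Suppose that a ball satisfying (7) contains a point $w$ of this set with coordinate $\tau$. Then $\langle p_1+p_2,w\rangle\ge-\tau$, and (10) gives

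$$2R-4\varepsilon-\tau\le\langle p_1+p_2,w-u\rangle\le\|p_1+p_2\|R .$$

Since $\|p_1+p_2\|<2$ and $\tau\ge\varepsilon$, it follows that $R\le C\tau$. So the density is at most $C(R\varepsilon)^{(1-n)/2}$ throughout the ball. The intersection of the ball with $F$ has area at most $C(R\varepsilon)^{(n-1)/2}$. Its mass is therefore $O(1)$.

This also applies to $B(x,\varepsilon)$ for $x\in K$. After normalizing the measure, (8) gives

$$T\ge c\,\psi_n(\varepsilon). \tag{12}$$

For $\kappa\ge1/2$, (11) and (12) together prove (ii). For $\kappa<1/2$ we have $\Phi(\varepsilon)\le C\varepsilon^{1-n}$, and (11) suffices.

(iii) An exact separator has every quality, so we may take $\kappa=1$. Let $\mu$ be uniform on $F$. Consider the balls $D$ that meet $F$ and have radius in $[t,2t)$. By (7) there are none unless $t\le2$.

Since the method is exterior, their centres are at least $t$ apart. The centres also lie within $2t$ of $F$. Comparing volumes, there are $O(t^{1-n})$ such balls. Each has measure $O((t\varepsilon)^{(n-1)/2})$, so together they have measure $O((\varepsilon/t)^{(n-1)/2})$.

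Sum this over $t=M\varepsilon,2M\varepsilon,4M\varepsilon,\dots$ For a large enough constant $M$, the balls of radius at least $M\varepsilon$ have total measure at most $1/4$, however many evaluations are made. Every other ball has measure $O(\varepsilon^{n-1})$. Now (8) proves (iii). □

REMARKS. (i) The algorithm in [13] also tests trial points for membership in $S$ and evaluates $f$. Theorem 4 remains true if finitely many such operations are free, since $f=0$ and they detect $w$ with probability zero.

(ii) The convergence theory in [13] assumes that the optimal value can be approached from feasible points in the interior of $S$. This assumption does not affect Theorem 4. Replace $w$ by a ball $B(w,\omega)$, and $\|u-w\|$ by the distance to this ball. Spheres have measure zero for each $\mu$ used above, so letting $\omega\downarrow0$ gives (8) again.

(iii) For $n\ge3$, the excess of $\psi_n(\varepsilon)$ over $\varepsilon^{(1-n)/2}$ comes from the sharply curved parts of $\partial K$. Suppose that every boundary point lies in a ball of fixed radius contained in $K$. Then in Lemma 4 only $t_0$ and the scales above a fixed constant occur. Theorem 3 then holds with $\varepsilon^{(1-n)/2}$ in place of $\psi_n(\varepsilon)$.

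## Conclusion

In fixed dimension, a separator of any fixed quality solves (R) with logarithmically many evaluations. A convex constraint changes this, even when it is completely known. For every fixed $\kappa<1$ and every convex body, the optimal order for (Q) is $\varepsilon^{1-n}$.

On a polytope, a smaller order requires two changes to the scheme of [13]. The relative error of the separator must tend to zero with $\varepsilon$, and the separator must be evaluated at points that are already excluded. With both changes the order falls to $\psi_n(\varepsilon)$, and no further. For $n\ge4$ the largest possible gain is thus a factor of order $1/\varepsilon$, and it is attained exactly when $1-\kappa=O(\varepsilon^{2/(n-1)})$.

These results count evaluations only. Algorithm A, in particular, takes very short steps and relies on exact values. For (R) with inexact separators, the deterministic bounds of Theorem 2 differ by a factor $O(n^{5/2}\kappa^{-2})$, and we have not determined how the randomized count depends on $\varepsilon$.
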